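# Fastest Vector Assembly via Signed Selector-Anchored Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selector-anchored diffusion with local innovation (D+LI) lets $N$ agents replicate a vector whose blocks they own separately. We ask how small its asymptotic contraction factor can be made by choosing the diffusion weights. Symmetric weights and nonnegative weights cannot do better than $1-O(1/N)$. For arbitrary real weights, we determine the optimum for every $N$. It tends to $1-\omega=0.7215\ldots$, where $\omega e^{\omega+1}=1$, and for odd $N$ it is given by the real zero of the truncated exponential series. If the innovation gains are also free, exact finite-time assembly is possible if and only if $N$ is odd. These optima are attained on the complete graph. On ring lattices of sufficiently large degree $2b$, we construct weights with gap $\Omega((b/N)\log(N/b))$ and polynomially bounded transients. Any prescribed inverse-polynomial accuracy is then reached in $6N$ rounds on a bounded-degree graph, whereas symmetric or nonnegative weights need $\Omega(N\log N)$ rounds on every graph. We also determine the order of the best gap that tolerates a given error in the innovation gain.

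## I. Introduction

Agents that control different blocks of a coupled system need copies of one another's decisions. Fernandes and Silva [1] supply these copies through D+LI: each agent mixes its replica with those of its neighbors and corrects the block it owns. They show that the error in a coordinate owned by agent $j$ evolves under the owner-grounded matrix $W-\chi_j\chi_j^\top$, where $\chi_j$ is the $j$th standard basis vector and $W=I-\alpha L$ is a Laplacian diffusion matrix. The slowest of these $N$ matrices controls their tracking and gain bounds.

We ask for the best $W$. One matrix must serve all owners, so it cannot be oriented toward a particular source. The design problem is a simultaneous, nonconvex minimization of $N$ spectral radii. It nevertheless has an exact solution.

### A. Related Work and Positioning

Xiao and Boyd [2] optimize weights for distributed averaging and observe that negative weights can help. Nishikawa and Motter [3] find benefits of directed and negative couplings for synchronization. Neither problem involves grounding.

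For grounded undirected graphs, Pirani and Sundaram [4] bound the smallest eigenvalue by the degree of the grounded node divided by $N-1$. Liu et al. [5] use grounded spectra to choose pinned nodes. Asymmetric gains give size-independent margins when the leaders are fixed in advance [6]. Finite-time protocols use a designated controlling leader [7] or process stored histories [8]. We know of no earlier solution when a single weight matrix must work for every choice of grounded node.

Three classical ideas enter our proofs. The convex hull of the real polynomials with zeros in a disk is due to Fam and Meditch [9]. Blondel, Gürbüzbalaban, Megretski and Overton [10] solve root-radius and root-abscissa minimization under one affine constraint. Our contribution there is to reduce the $N$-matrix problem exactly to such a problem and to evaluate it. Szegő [11] describes the zeros of the truncated exponential, where the constant $\omega$ appears. We reprove what we need from these works. The use of circulation in Section IV is in the spirit of nonreversible acceleration [12].

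The results are the following.

- Symmetric weights, nonnegative weights, and all weights on trees have gap $O(1/N)$ (Proposition 1).
- We find the optimal factor over all real weights (Theorem 1). This also settles finite-time assembly and the analogous pinning problem (Corollaries 1 and 2).
- We construct sparse weights that beat the $1/N$ barrier, with finite-$T$ bounds (Theorem 2 and Corollary 3).
- We quantify the precision that this acceleration requires (Proposition 2).

## II. Problem Formulation

Let $N\ge2$ agents communicate over a connected undirected graph $\mathcal G$. Agent $i$ owns a nonempty block $u_i=\mathbf E_i^\top u$ of $u\in\mathbb R^d$, where the selectors $\mathbf E_i$ partition the columns of $I_d$. Its replica follows

$$
s_i^{t+1}=\sum_{j}W_{ij}s_j^t+\mathbf E_i\big(u_i-\mathbf E_i^\top s_i^t\big). \tag{1}
$$

**Assumption 1 (Admissible weights).** The matrix $W$ is real, $W\mathbf 1=\mathbf 1$, and $W_{ij}=0$ whenever $i\ne j$ are not adjacent in $\mathcal G$.

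The row-sum condition makes $\mathbf 1\otimes u$ a fixed point for every $u$. All admissible weights use the same messages and replica storage as [1].

Put $A_j:=W-\chi_j\chi_j^\top$ and

$$
\varrho(W):=\max_j\ \max_{\lambda\in\operatorname{spec}A_j}|\lambda|,\qquad a_T(W):=\max_j\|A_j^{T}\|_2\ \ge\ \varrho(W)^T,
$$

where the superscript $T$ denotes a power. The error $\mathbf e^t:=\mathbf s^t-\mathbf 1\otimes u$ decouples by coordinates, so $a_T$ is the best constant in $\|\mathbf e^T\|_2\le a_T\|\mathbf e^0\|_2$. We call $\varrho$ the contraction factor and $1-\varrho$ the gap. For symmetric $W$, $\varrho$ is the factor $\sigma$ of [1], and $a_T=\sigma^T$.

**Proposition 1 (The $1/N$ barrier).** Let $W$ be admissible.

1. If $W$ is symmetric or $\mathcal G$ is a tree, then $\varrho(W)\ge\sqrt{1-1/N}$. Equality holds for $W=\mathbf 1\mathbf 1^\top/N$.
2. If $W$ is entrywise nonnegative, then $\varrho(W)\ge2^{-1/(N-1)}$.

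In each case, $a_T\le\varepsilon$ requires $T\ge(N-1)\log_2(1/\varepsilon)$.

See Appendix B for the proof. Faster weights must therefore be both asymmetric and signed, and the graph must contain a cycle.

## III. The Optimal Contraction Factor

### A. Definitions

Let $p$ and $q_j$ be the characteristic polynomials of $W$ and $A_j$, and let $\bar q:=N^{-1}\sum_jq_j$. Define a linear functional on polynomials by

$$
\ell(q):=N\int_{-\infty}^1e^{N(t-1)}q(t)\,dt .
$$

**Lemma 1 (Reduction to one constraint).**

1. Every admissible $W$ satisfies $\bar q=p+p'/N$ and $\ell(\bar q)=0$.
2. Let $q$ be real and monic of degree $N$, with $\ell(q)=0$, $q(1)\neq0$, and at most two distinct real zeros. Then some real circulant $W$ with $W\mathbf 1=\mathbf 1$ has $q_j=q$ for every $j$.

Write $\exp_k(x):=\sum_{i=0}^kx^i/i!$. For odd $k$, let $-\xi_k$ be its unique real zero. Let $\omega=0.27846\ldots$ solve $\omega e^{\omega+1}=1$. Finally, set

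$$
\psi_k(r):=\ell\big((z-r)^{N-k}(z+r)^k\big),\qquad 0\le k\le N,
$$

and let $r_N$ be the least positive zero of any $\psi_k$. These polynomials are explicit, since $\ell(1)=1$ and $\ell(z^m)=1-(m/N)\ell(z^{m-1})$.

### B. Exact Optimum

**Theorem 1 (Fastest D+LI weights).** On every graph, every admissible $W$ satisfies $\varrho(W)\ge r_N$. A circulant matrix on the complete graph attains equality. Moreover, $0<r_N<1$,

$$
r_N=1-\frac{\xi_N}{N}\quad\text{for odd }N,\qquad\text{and}\qquad \lim_{N\to\infty}r_N=1-\omega=0.72153\ldots
$$

The limit runs over both parities.

### C. Finite-Time Assembly and Pinning

Now let agent $j$ multiply its innovation by a real gain $\beta_j$, so that its error matrix is $W-\beta_j\chi_j\chi_j^\top$.

**Corollary 1 (Parity obstruction).** If $N$ is even, no graph, admissible weights and gains give exact assembly in finitely many rounds from every initial condition. If $N$ is odd, every such design satisfies $\sum_j1/\beta_j=\xi_N$. One exists on the complete graph, with $\beta_j=N/\xi_N$, and terminates within $N$ rounds.

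The same constant governs continuous-time pinning, so it does not come from the time discretization.

**Corollary 2 (Pinning an arbitrary node).** Let $n$ be the largest odd integer not exceeding $N$. Over real $N\times N$ matrices $\mathcal L$ with $\mathcal L\mathbf 1=0$,

$$
\sup_{\mathcal L}\ \min_j\ \min\operatorname{Re}\operatorname{spec}\big(\mathcal L+\chi_j\chi_j^\top\big)=\frac{\xi_n}{N}\ \longrightarrow\ \omega .
$$

For symmetric $\mathcal L$, the Rayleigh quotient at $\mathbf 1$ bounds this rate by $1/N$, however strong the coupling. Appendix C proves the results of this section.

## IV. Sparse Weights and Finite-$T$ Analysis

The weights of Theorem 1 are dense, and a spectral radius alone does not control the transient of a nonnormal matrix. The next construction addresses both points. Let $\mathcal R_{N,b}$ be the ring lattice on $\mathbb Z_N$ that joins agents at circular distance at most $b$.

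**Theorem 2 (Ring lattices).** There are absolute constants $b_0,c_*,C>0$ with the following property. Let $b_0\le b\le N/2$ and

$$
\gamma_b:=c_*\frac bN\log\frac Nb .
$$

Then $\mathcal R_{N,b}$ has an admissible circulant $W$ such that, for every $j$ and every $\gamma\in[0,\gamma_b]$,

$$
\|(zI-A_j)^{-1}\|_2\le CN^2e^{5\gamma N}\qquad\text{for }|z|\ge1-\gamma. \tag{2}
$$

Consequently $\varrho(W)<1-\gamma_b$, and for all $T\ge0$,

$$
a_T(W)\le CN^2\exp\big(-\gamma_b\,[T-5N]_+\big). \tag{3}
$$

Appendix D contains the proof. Informally, the weights carry each owner's innovation around the ring as a traveling front. They are tuned so that the plateau behind the front equals the owner's value, and one revolution then removes almost all the error.

**Corollary 3 (Round counts).**

1. On the complete graph with $N$ sufficiently large, one choice of weights gives $a_T\le\varepsilon$ for all $\varepsilon\in(0,1)$ and $T\ge5N+C'\log(N/\varepsilon)$, with $C'$ absolute.
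2. For every $k>0$ there is a fixed $b$ such that, for all large $N$, the weights on $\mathcal R_{N,b}$ give $a_T\le N^{-k}$ for all $T\ge6N$.

*Proof.* For $b=\lfloor N/2\rfloor$, the number $\gamma_b$ is bounded below by a positive constant, and (3) gives the first claim. For $T\ge6N$, (3) gives $a_T\le CN^2(b/N)^{c_*b}$. Choose $b\ge b_0$ with $c_*b>k+2$. $\square$

**Remark 1 (Moving targets).** With $T$ rounds per outer step and warm starts, the triangle inequality gives

$$
\|\mathbf e^{k+1,0}\|_2\le a_T\|\mathbf e^{k,0}\|_2+\sqrt N\,\|u^{k+1}-u^k\|_2 .
$$

The input-to-state and gain bounds of [1, Theorems 1 and 2] therefore hold, by the same proofs, with $a_T$ in place of $\sigma^T$. The gain condition becomes $a_T(1+\sqrt N\eta L_{\rm blk})<1$, where $\eta$ is the outer stepsize and $L_{\rm blk}$ is the block Lipschitz constant. For fixed $\eta L_{\rm blk}>0$ and large $N$, it holds at $T=6N$ on a bounded-degree graph. With the weights of [1], it requires $T=\Omega(N\log N)$ on every graph.

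## V. Sensitivity to the Innovation Gain

**Proposition 2 (Speed requires precision).** Let $W$ be admissible and $0<\delta<1$. Suppose that every $W-\beta\chi_j\chi_j^\top$ has spectral radius at most $r<1$, both for $\beta=1$ and for $\beta=1-\delta$. Then

$$
1-r\le\frac{\log(1/\delta)}{N}.
$$

Conversely, let $N$ be large and $e^{-N}\le\delta\le N^{-3}$. The weights of Theorem 2 with $b=\lfloor N/2\rfloor$ retain a gap of at least $c\log(1/\delta)/N$ under all perturbations of the $A_j$ of norm at most $\delta$, with $c>0$ absolute.

See Appendix E. A size-independent gap thus requires the gain to be accurate to order $N$ bits. Order $\log N$ bits already improve on Proposition 1 by a factor of order $\log N$.

**Remark 2 (The initial phase).** If $\varrho(W)<1$, the left eigenvector $\pi^\top W=\pi^\top$ with $\pi^\top\mathbf 1=1$ is positive (Appendix B). Since $\pi^\top(I-A_j)=\pi_j\chi_j^\top$, we have $\sum_{t\ge0}\chi_j^\top A_j^t\mathbf 1=1/\pi_j$. Some owner must therefore inject a total innovation of at least $N$ after a unit step in its value. With bounded innovations, an initial phase of order $N$, as in (3), is unavoidable.

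## VI. Numerical Examples

The following values are evaluations of the formulas above.

| $N$ | 2 | 3 | 4 | 5 | 7 | $\infty$ |
|---|---|---|---|---|---|---|
| Best symmetric factor | 0.707 | 0.816 | 0.866 | 0.894 | 0.926 | 1 |
| Best factor $r_N$ | 0.707 | 0.468 | 0.697 | 0.564 | 0.606 | 0.722 |

*Three agents.* Here $\xi_3\approx1.5961$ solves $x^3-3x^2+6x-6=0$. An optimal circulant has first row approximately $(0.8013,\ 0.4472,\ -0.2485)$, and each $A_j$ has the triple eigenvalue $r_3$. The weights $(W-r_3I)/(1-r_3)$ with gain $3/\xi_3\approx1.8796$ assemble exactly in three rounds.

*Four agents.* Here

$$
\psi_1(r)=\tfrac{15}{32}-\tfrac{17}{16}r+\tfrac32r^3-r^4,
$$

whose least positive zero is approximately $0.6974$. The polynomial $\psi_3(r)=\psi_1(-r)$ is positive on $[0,0.7]$. For even $k$, $\psi_k$ is positive because it integrates a square. Hence this zero is $r_4$.

## VII. Conclusion

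Signed asymmetric weights remove the $1/N$ limit on the gap of D+LI, and the best possible gap tends to $\omega$. With free gains, finite-time assembly is decided by the parity of $N$. Part of the acceleration survives at bounded degree. We have not computed the constants in Theorem 2, and we do not know whether its order is optimal when $b\ll N$.

## Appendix A. Comparison of Weight Classes

| Weights and graph | Best gap $1-\varrho$ | Result |
|---|---|---|
| Symmetric, any graph | at most $1-\sqrt{1-1/N}$ | Proposition 1 |
| Nonnegative, any graph | at most $(\log2)/(N-1)$ | Proposition 1 |
| Real, tree | at most $1-\sqrt{1-1/N}$ | Proposition 1 |
| Real, $\mathcal R_{N,b}$ with $b\ge b_0$ | at least $c_*(b/N)\log(N/b)$ | Theorem 2 |
| Real, complete graph | exactly $1-r_N\to\omega$ | Theorem 1 |

All entries concern (1). Owner-dependent routing, time-varying weights and additional memory define different schemes.

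## Appendix B. Proof of the Barrier (Proposition 1)

Let $V_j$ be $W$ with row and column $j$ deleted, and let $p_j$ be its characteristic polynomial. Multilinearity of the determinant gives

$$
\det\big(zI-W+\beta\chi_j\chi_j^\top\big)=p(z)+\beta p_j(z),\qquad \sum_jp_j=p'. \tag{4}
$$

We may assume $\varrho(W)<1$. Then $p_j(1)=q_j(1)>0$, so $p'(1)>0$ and the eigenvalue $1$ of $W$ is simple. Hence $\operatorname{adj}(I-W)=p'(1)\mathbf 1\pi^\top$, where $\pi^\top W=\pi^\top$ and $\pi^\top\mathbf 1=1$. Its diagonal gives $\pi_j=p_j(1)/p'(1)>0$ for all $j$. Fix $j$ with $\pi_j\le1/N$.

*Part 1.* In both cases $\pi_iW_{ik}=\pi_kW_{ki}$ for all $i,k$. For symmetric $W$, this holds because $\pi$ is uniform. On a tree, sum the identities $\sum_k(\pi_iW_{ik}-\pi_kW_{ki})=0$ over the vertices $i$ on one side of an edge.

Thus $A_j$ is self-adjoint in $\ell^2(\pi)$. It maps the unit vector $\mathbf 1$ to $\mathbf 1-\chi_j$, whose squared norm is $1-\pi_j\ge1-1/N$. For $W=\mathbf 1\mathbf 1^\top/N$, the nonzero eigenvalues of $A_j$ are $\pm\sqrt{1-1/N}$.

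*Part 2.* The stochastic matrix $W$ has a unique stationary law, which is positive, so $W$ is irreducible. The Perron root $\mu$ of $V_j$ is therefore below $1$. The return time $\tau$ to $j$ has mean $1/\pi_j\ge N$. For $\mu<x\le1$, the Schur complement formula and Jensen's inequality give

$$
q_j(x)=p_j(x)\big(x+1-\mathbb E\,x^{1-\tau}\big)\le p_j(x)\big(2-x^{1-N}\big).
$$

As $x$ decreases to $x_*:=\max\{\mu,2^{-1/(N-1)}\}$, the right side tends to zero. So $q_j(x_*)\le0<q_j(1)$, and $q_j$ has a zero in $[x_*,1)$.

The bound on $T$ follows from $a_T\ge\varrho^T$ and $(1-1/N)^{N-1}\ge1/4$. $\square$

## Appendix C. Proofs of the Optimality Results

### A. Proof of Lemma 1

Averaging (4) gives $\bar q=p+p'/N$. Thus $(e^{Nt}p)'=Ne^{Nt}\bar q$, and $\ell(\bar q)=p(1)=0$.

For the converse, put $p:=\sum_{m\ge0}(-1/N)^mq^{(m)}$. This polynomial is real and monic, and $p+p'/N=q$. Hence $p(1)=\ell(q)=0$ and $p'(1)=Nq(1)\ne0$.

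The function $e^{Nt}p(t)$ vanishes at $-\infty$ and has at most two critical points. By Rolle's theorem, $p$ has at most two distinct real zeros, one of which is the simple zero $1$. Its zeros can therefore be listed, with multiplicity, so that $\lambda_0=1$ and $\lambda_{N-m}=\overline{\lambda_m}$ for $1\le m<N$.

Let $W$ be the circulant with eigenvalue $\lambda_m$ on the $m$th Fourier vector. It is real and fixes $\mathbf 1$. By cyclic symmetry all $q_j$ coincide, so each equals $p+p'/N=q$. $\square$

### B. The truncated exponential

With $x=N(1-r)$, substitution and integration by parts give

$$
N^k\ell\big((z-r)^k\big)=e^{-x}\int_{-\infty}^xe^tt^k\,dt=e^{-x}\Big((-1)^kk!+\int_0^xe^tt^k\,dt\Big)=(-1)^kk!\exp_k(-x). \tag{5}
$$

For even $k$, this is positive for all real $x$. For odd $k$, the first integral is negative for $x\le0$ and increases to infinity for $x>0$. So (5) has a unique zero $\xi_k>0$ and has the sign of $x-\xi_k$.

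For odd $k$, pairing consecutive terms shows $\exp_k(-k)\le0$, strictly if $k\ge3$. Hence $\xi_k\le k$, strictly if $k\ge3$. Also

$$
\exp_{k+2}(-\xi_k)=\frac{\xi_k^{k+1}}{(k+1)!}\Big(1-\frac{\xi_k}{k+2}\Big)>0,
$$

so $\xi_k<\xi_{k+2}$.

For fixed $y>0$, Stirling's formula gives

$$
\Big(\frac1{k!}\int_0^{ky}e^tt^k\,dt\Big)^{1/k}=\Big(\frac{k^{k+1}}{k!}\int_0^y(se^s)^k\,ds\Big)^{1/k}\longrightarrow ye^{y+1}. \tag{6}
$$

Since $\int_0^{\xi_k}e^tt^k\,dt=k!$, it follows that $\xi_k/k\to\omega$.

### C. Proof of Theorem 1

Let $n$ be the largest odd integer not exceeding $N$.

*Half-plane bound.* Suppose all eigenvalues of all $A_j$ have real part at most $r$. Each irreducible real monic factor of $q_j$ then has nonnegative coefficients in powers of $z-r$, and so does $\bar q$. If $N(1-r)>\xi_n$, then (5) is positive for all $k\le N$. This gives $\ell(\bar q)>0$, contradicting Lemma 1. Hence

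$$
\max_j\max\operatorname{Re}\operatorname{spec}A_j\ \ge\ 1-\xi_n/N. \tag{7}
$$

*Existence of $r_N$.* By (5), $\psi_k(0)=\ell(z^N)>0$ for every $k$. Taking $x=0$ in (5) gives $\psi_0(1)=(-1)^NN!/N^N=-\psi_1(1)$. One of these two values is negative, so $0<r_N<1$. All $\psi_k$ are positive on $[0,r_N)$.

*Disk bound.* Suppose $\varrho(W)<r<r_N$. A real linear factor of $q_j$ is a convex combination of $z-r$ and $z+r$. A conjugate pair contributes a factor $z^2-2az+m$ with $a^2\le m\le r^2$, which equals

$$
\frac{r^2+2ar+m}{4r^2}(z-r)^2+\frac{r^2-m}{2r^2}(z-r)(z+r)+\frac{r^2-2ar+m}{4r^2}(z+r)^2 .
$$

The three coefficients are nonnegative and sum to one. Multiplying the factors and averaging over $j$ expresses $\bar q$ as a convex combination of the polynomials $(z-r)^{N-k}(z+r)^k$. Thus $\ell(\bar q)>0$, a contradiction.

*Attainment.* Choose $k$ with $\psi_k(r_N)=0$, and apply Lemma 1 to $q=(z-r_N)^{N-k}(z+r_N)^k$.

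*Odd $N$.* By (5), $\psi_0(1-\xi_N/N)=0$, so $r_N\le1-\xi_N/N$. Applying (7) to an optimal $W$ gives equality.

*The limit.* By (7), $\liminf r_N\ge1-\omega$, and it remains to bound $r_N$ from above for even $N$. For $0<y<\xi_{N-1}/N$, set $r=1-y$ and

$$
\mu:=-\frac{\ell((z-r)^N)}{\ell((z-r)^{N-1})}>0,\qquad q:=(z-r)^{N-1}(z-r+\mu). \tag{8}
$$

Then $\ell(q)=0$ and $q(1)>0$, so Lemma 1 realizes $q$.

Fix $y\in(0,\omega)$ and let $N\to\infty$. By (6), the integrals $\int_0^{Ny}e^tt^k\,dt$ are $o(k!)$ for $k=N-1$ and $k=N$. So (5) gives $\mu\to1$, and the zero $r-\mu$ tends to $-y\in(-r,r)$. Therefore $r_N\le1-y$ for large even $N$. Now let $y\uparrow\omega$. $\square$

### D. Proof of Corollary 1

Finite-time assembly means that every error matrix is nilpotent. By (4), this says $p+\beta_jp_j=z^N$ for all $j$. Evaluating at $1$ shows $\beta_j\ne0$.

Put $\nu:=\sum_j1/\beta_j$. Dividing by $\beta_j$ and summing gives $p'=\nu(z^N-p)$, so $\nu\ne0$. The unique polynomial solution is

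$$
p(z)=(-\nu)^{-N}N!\,\exp_N(-\nu z).
$$

Since $p(1)=0$, equation (5) forces $N$ to be odd and $\nu=\xi_N$.

Conversely, for odd $N$, take $W$ with all $q_j=(z-r_N)^N$. The weights $(W-r_NI)/(1-r_N)$ with gain $1/(1-r_N)=N/\xi_N$ have the nilpotent error matrices $(A_j-r_NI)/(1-r_N)$. $\square$

### E. Proof of Corollary 2

Put $W=I-\mathcal L$. The upper bound is (7). For odd $N$, Theorem 1 attains it. For even $N$, (8) realizes every positive rate $y<\xi_{N-1}/N$. $\square$

## Appendix D. Proof of the Sparse Construction (Theorem 2)

We take $W=f(S)$, where $S$ is the cyclic shift and $f(x)=\sum_{|k|\le b}f_kx^k$ has real coefficients and $f(1)=1$. Such a matrix is normal and admissible on $\mathcal R_{N,b}$. Every diagonal entry of its resolvent equals

$$
G(z):=\frac1N\sum_{x^N=1}\frac1{z-f(x)},
$$

and $q_j=p\,(1+G)$. The task is to bound $|1+G|$ from below.

Below, $c$ and $C$ denote positive absolute constants that may change from line to line. The notation $o(1)$ refers to $b\to\infty$, uniformly in $N\ge2b$ and in $z$.

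### A. A model symbol

Let $R=2/5$ and

$$
\kappa(y):=\frac yR\exp\Big(y-\frac{R^2}y\Big),\qquad m(y):=\frac{\kappa'(y)}{\kappa(y)}=1+\frac1y+\frac{R^2}{y^2}=\frac{(y+\frac15)(y+\frac45)}{y^2}.
$$

We have $\kappa(Re^{i\phi})=e^{i(\phi+\frac45\sin\phi)}$, as in Kepler's equation. So $\kappa$ is an orientation-preserving diffeomorphism from $|y|=R$ onto the unit circle, and it has a holomorphic inverse near that circle.

Define $\varphi:=3/5+\kappa^{-1}$. Its Laurent coefficients are real, $\varphi(1)=1$, and $\varphi'(1)=1/m(R)=2/9$.

Write $\Omega_t:=\{e^{-t}\le|x|\le e^t\}$, and fix $h>0$ such that $\varphi$ is holomorphic and injective near $\Omega_{6h}$. For $|t|\le6h$, let $\mathcal D_t$ be the closed Jordan domain bounded by $\varphi(\{|x|=e^t\})$. These domains are strictly nested and increase with $t$. The disk $\mathcal D_0=\{|z-3/5|\le2/5\}$ meets the unit circle only at $1$.

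For a symbol $f$, define

$$
I_t(f;z):=1+\frac1{2\pi i}\oint_{|x|=e^t}\frac{dx}{x\,(z-f(x))}.
$$

For $f=\varphi$, the substitution $x=\kappa(y)$ turns the integrand into $m(y)\,dy/(z-3/5-y)$. Taking residues gives, for $0\le t\le6h$,

$$
I_t(\varphi;z)=\begin{cases}0,&z\in\operatorname{int}\mathcal D_t,\\ m(z-3/5),&z\notin\mathcal D_t.\end{cases} \tag{9}
$$

### B. A banded symbol

We truncate $\varphi$ while preserving the first line of (9) to high order at $z=1$. Let $K:=\lceil c_0b\rceil$, where $c_0>0$ is a small absolute constant. For $v\in\mathbb R^K$ with $\|v\|_2\le e^{-hb}$, put

$$
P_v(z):=\sum_{k=1}^K\frac{v_k}k(z-1)^k,\qquad \varphi_v(x):=\varphi(x)+x\varphi'(x)P_v(\varphi(x)).
$$

Then $\varphi_v(1)=1$, and $|\varphi_v-\varphi|\le C^Ke^{-hb}$ on $\Omega_{6h}$. This bound is $o(1)$ if $c_0$ is small.

Let $f_v$ be the truncation of the Laurent series of $\varphi_v$ to degrees $|k|\le b$, with its constant term adjusted so that $f_v(1)=1$. Cauchy's estimates give $|f_v-\varphi_v|\le Ce^{-2hb}$ on $\Omega_{4h}$.

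For $z\in\mathcal D_{2h}$ and $|x|=e^{3h}$, we have $|z-\varphi(x)|\ge c$. Expanding $1/(z-f_v)$ to first order about $\varphi$ and using (9) gives

$$
I_{3h}(f_v;z)=\frac1{2\pi i}\oint_{\partial\mathcal D_{3h}}\frac{P_v(\zeta)\,d\zeta}{(\zeta-z)^2}+O\big(C^Ke^{-2hb}\big)=P_v'(z)+O\big(C^Ke^{-2hb}\big).
$$

The point $1$ is interior to $\mathcal D_{2h}$. By Cauchy's estimates, the first $K$ Taylor coefficients of the left side at $1$ form a real vector $v+E(v)$, where $E$ is continuous and $\|E(v)\|_2\le C^Ke^{-2hb}$. For small $c_0$ and large $b$, this is at most $e^{-hb}$. Brouwer's fixed-point theorem gives $v$ with $v=-E(v)$.

Fix this $v$, and put $f:=f_v$ and $D:=I_{3h}(f;\cdot)$. Then $f-\varphi=o(1)$ on $\Omega_{4h}$, and $D$ vanishes to order at least $K$ at $1$. The Schwarz lemma yields

$$
|D(z)|\le o(1)\,\min\big\{1,\ (C|z-1|)^K\big\},\qquad z\in\mathcal D_{2h}. \tag{10}
$$

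The derivatives of $f$ also converge to those of $\varphi$ on $\Omega_{3h}$. For large $b$, the map $f$ is therefore bi-Lipschitz there, with absolute constants. In particular, the eigenvalues of $W=f(S)$ are simple and at least $c/N$ apart.

### C. Geometry near the unit circle

Consider $U(t,\theta):=|f(e^{-t+i\theta})|$ on $[0,2h]\times[-\pi,\pi]$. The corresponding function for $\varphi$ is below $1$ except at the origin. At the origin, its $t$-derivative is $-2/9<-1/5$ and its second $\theta$-derivative is negative.

The function $U$ is even in $\theta$ and has $U(0,0)=1$. It converges to its counterpart for $\varphi$ uniformly, and in $C^2$ near the origin. For large $b$, it follows that $U\le1-t/5-c\theta^2$ on a fixed neighborhood of the origin, and $U\le1-c$ elsewhere.

Hence there is an absolute $\gamma_0\in(0,1/2)$ such that, for $0\le\gamma\le\gamma_0$,

$$
e^{-2h}\le|x|\le1,\quad|f(x)|\ge1-\gamma\quad\Longrightarrow\quad|x|\ge e^{-5\gamma},\quad|f(x)-1|\le C\sqrt\gamma. \tag{11}
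$$

Decrease $\gamma_0$ so that also $\mathcal D_{-h}\subset\{|z|<1-\gamma_0\}$.

### D. Lower bound on $1+G$

Take $c_*$ small enough that $2\gamma_b\le\gamma_0$, $10\gamma_b\le h$ and $40c_*\le c_0$. We claim that, for large $b$ and $0\le\gamma\le2\gamma_b$,

$$
|1+G(z)|\ge c\,e^{-5\gamma N}\qquad\text{for }|z|\ge1-\gamma,\ z\notin\operatorname{spec}W. \tag{12}
$$

We apply the residue theorem to

$$
\frac{x^N}{x^N-1}\cdot\frac1{x\,(z-f(x))}.
$$

Its residues at the $N$th roots of unity sum to $G(z)$. For fixed $t>0$, the first factor is $1+O(e^{-tN})$ on $|x|=e^t$ and $O(e^{-tN})$ on $|x|=e^{-t}$.

*Case $z\notin\mathcal D_h$.* Here $|z-f|\ge c$ on $\Omega_{h/2}$. Integrating over $\partial\Omega_{h/2}$ and using (9) gives

$$
1+G(z)=m(z-3/5)+o(1).
$$

The function $m(z-3/5)$ vanishes only at $2/5$ and $-1/5$, and tends to $1$ at infinity. It is thus bounded away from zero on $|z|\ge1/2$, which proves (12).

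*Case $z\in\mathcal D_h$.* Since $z\notin\mathcal D_{-h}$, we have $z\in\varphi(\Omega_h)$. By Rouché's theorem, $f(x)=z$ has exactly one solution $x_0$ in $\Omega_{3h}$, and it lies in $\Omega_{2h}$. Integrating over $\partial\Omega_{3h}$ gives

$$
1+G(z)=\frac{x_0^N}{(x_0^N-1)\,x_0f'(x_0)}+D(z)+O(e^{-3hN}). \tag{13}
$$

The first term has modulus at least $c\min\{1,|x_0|^N\}$. If $|x_0|\ge1$, it dominates the other two, which are $o(1)$.

If $|x_0|<1$, then (11) shows that the first term has modulus at least $ce^{-5\gamma N}$. By (10) and (11),

$$
|D(z)|\le o(1)\,(C_1\gamma_b)^{K/2},
$$

where $C_1$ does not depend on $c_*$. The function $\sqrt s\log(1/s)$ is bounded on $(0,1)$, so we may decrease $c_*$ to ensure $C_1\gamma_b\le\sqrt{b/N}$. Then

$$
(C_1\gamma_b)^{K/2}\le(b/N)^{c_0b/4}\le(b/N)^{10c_*b}=e^{-10\gamma_bN}\le e^{-5\gamma N}.
$$

Also $e^{-3hN}=o(e^{-5\gamma N})$, because $5\gamma\le h$. The first term of (13) dominates again, and (12) follows.

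### E. Resolvent and power bounds

At an eigenvalue of $W$, we have $q_j=p'/N\ne0$, since that eigenvalue is simple. Together with (12), this shows that $A_j$ has no eigenvalue in $|z|\ge1-2\gamma_b$.

Let $\Delta(z):=\operatorname{dist}(z,\operatorname{spec}W)$. Normality of $W$ and the Sherman–Morrison formula give

$$
\|(zI-A_j)^{-1}\|_2\le\frac1{\Delta(z)}+\frac1{\Delta(z)^2\,|1+G(z)|}.
$$

Surround the eigenvalues of $W$ by open disks of radius $c_1/N$ with disjoint closures, where $c_1$ is absolute. Outside these disks, (12) gives (2) for all $\gamma\le2\gamma_b$.

Now let $\gamma\le\gamma_b$. A disk that meets $|z|\ge1-\gamma$ lies in $|z|\ge1-\gamma-2c_1/N$. For large $b$ we have $2c_1/N\le\gamma_b$, because $N\gamma_b\ge c_*b\log2$. The resolvent of $A_j$ is therefore holomorphic on that disk. The maximum principle extends (2) to it, at the cost of a factor $e^{10c_1}$.

Finally, Cauchy's formula on $|z|=1-\gamma$ gives

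$$
\|A_j^T\|_2\le CN^2e^{-\gamma(T-5N)}.
$$

Take $\gamma=0$ if $T\le5N$, and $\gamma=\gamma_b$ otherwise. $\square$

## Appendix E. Proof of the Sensitivity Bound (Proposition 2)

For either gain $\beta$, put $\nu=N/\beta$. By (4), the averaged characteristic polynomial is $Q=p+p'/\nu$. It has nonnegative coefficients in powers of $z-r$, so it is positive and increasing on $(r,\infty)$. Since $p(1)=0$, for $r<x<1$ we get

$$
-p(x)=\nu\int_x^1e^{\nu(t-x)}Q(t)\,dt\ \ge\ Q(x)\big(e^{\nu(1-x)}-1\big)>0 .
$$

Dividing $p'=\nu(Q-p)$ by $-p$ gives

$$
\nu<-\frac{p'(x)}{p(x)}\le\frac{\nu}{1-e^{-\nu(1-x)}}.
$$

The middle term does not depend on the gain. Use the left inequality with $\nu=N/(1-\delta)$ and the right one with $\nu=N$. This yields $\delta<e^{-N(1-x)}$, and letting $x\downarrow r$ proves the bound.

For the converse, take $\gamma:=\min\{\gamma_b,\ \log(1/\delta)/(20N)\}$. Since $\gamma_b$ is bounded below and $\log(1/\delta)\le N$, we have $\gamma\ge c\log(1/\delta)/N$. By (2), on $|z|\ge1-\gamma$,

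$$
\delta\,\|(zI-A_j)^{-1}\|_2\le CN^2\delta^{3/4}\le CN^{-1/4}<1
$$

for large $N$. A Neumann series shows that no perturbation of norm at most $\delta$ creates an eigenvalue in that region. $\square$
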